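# Completion of sums of ultrametric matrices: two trees versus three

Claude

*Autonomous unpublished manuscript*

***Abstract*—An $n\times n$ ultrametric matrix whose tree has bounded degree can be completed from nearly linearly many selectively chosen entries, although it may have full rank. We ask whether this property survives addition of matrices with different, unknown trees. For two trees it does: $O(n\log n)$ entries suffice for exact completion, whatever the shapes of the trees, and this order is optimal. For three binary trees it does not: $\Omega(n^2)$ entries are necessary. Balance restores the property. A sum of any fixed number of balanced ultrametric matrices can be completed from $n\,\mathrm{polylog}\,n$ entries, also under noise. The same holds for trees of logarithmic depth, where we show that the power of the logarithm must grow with the number of trees. For a fixed number of trees and fixed degree, the algorithms run in polynomial time.**

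## I. Introduction

A large matrix can be inferred from a few entries only if it has structure. The most familiar structure is low rank [2]. Singh, Krishnamurthy, Balakrishnan and Xu [1] showed that a hierarchy can serve instead. They recover a noisy ultrametric matrix with a balanced tree, up to its finest blocks, from $n\,\mathrm{polylog}\,n$ selectively sampled entries.

The case of one tree is now well understood. With exact answers and bounded degree, order $n\log n$ queries are sufficient [3], and they are necessary even for randomized methods [4]. Balance is not needed for this, and there are near-linear methods for several noise models [5], [6], [7]. All of these methods rely on a few entries revealing the shape of the tree on a few leaves.

Low rank has a further virtue: a sum of a few low-rank matrices still has low rank. A sum of ultrametric matrices is usually not ultrametric, and its entries do not say how much each tree contributes. Yet such sums occur in the applications that motivate [1]. If packets leave a source along one tree and return along another, with independent link delays, then the covariance of round-trip times is a sum of two ultrametric matrices. If alignment scores are added over genes with different histories, there is one summand per gene tree.

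Fitting sums of trees to a fully observed matrix goes back to Carroll [8]. The closest structural result is the split decomposition of Bandelt and Dress [9], which recovers the splits of two trees from the sum of their metrics. Matsen, Mossel and Steel [10] apply it to phylogenetic mixtures. These works start from the whole matrix. We know of no earlier $o(n^2)$ bound for exact completion, even for two balanced binary trees.

Specifically, we prove the following for sums of $r$ ultrametric matrices with trees of bounded degree.

1) For $r=2$, $O(n\log n)$ entries suffice, the same order as for one tree (Theorem 2).
2) For $r=3$, about a quarter of all pairs must be queried in the worst case (Theorem 3).
3) For fixed $r$ and trees of depth $h$, $n\,h^{O(1)}\log n$ entries suffice (Theorem 1). The exponent of $h$ must grow at least linearly in $r$ (Theorem 4).

Thus the shapes of the trees, which can be ignored for one or two summands, are decisive from three onward. The constants in our upper bounds come from Ramsey's theorem and are far too large for practical use.

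Our sampling scheme is adapted from the inference dimension method of Kane, Lovett, Moran and Zhang [11], which extends the star number of Hanneke and Yang [12]. Ramsey arguments for common subtrees of many trees appear in [13]. The new ingredients are small configurations that determine an entry in *every* decomposition of the matrix, a counting argument showing that they are abundant, and the lower bound constructions.

Section II gives the model and a combinatorial lemma. Section III treats shallow trees, and Section IV treats two arbitrary trees. Section V proves the lower bounds, and Section VI lists open problems.

## II. Problem Setup

Matrices are symmetric and indexed by a set $V$ of size $n$. We ignore the diagonal, which can be read with $n$ queries. In the lower bounds it may be taken to be one large constant. We write $\log$ for $\log_2$.

A matrix $U$ is *ultrametric* if $U(a,b)\ge\min\{U(a,c),U(b,c)\}$ for all distinct $a,b,c$. It follows that

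$$U(a,c)<U(b,c)\ \Longrightarrow\ U(a,b)=U(a,c).\tag{1}$$

Such a matrix corresponds to a rooted tree with leaf set $V$ whose internal nodes have at least two children. A *block* is the set of leaves under an internal node. Let $J_B(a,b)=1$ if $a,b\in B$ and $J_B(a,b)=0$ otherwise, so that $J_B=0$ when $|B|\le1$. Then
$$U=\sum_{B\text{ a block}}w_BJ_B,$$
with weights $w_B>0$ for $B\ne V$. There are fewer than $n$ blocks. Those containing $x$ are the sets $\{x\}\cup\{v:U(x,v)\ge\theta\}$, where $\theta$ is a value in row $x$.

We use three parameters.

- $U$ is *$k$-ary* ($k\ge2$) if every node has at most $k$ children. Equivalently, no $k+1$ indices have all their mutual entries equal.
- The *depth* of $U$ is the largest number of distinct values in a row. This is the depth of the tree.
- The *gap* of $U$ is the smallest difference between distinct values in a row. This is the smallest $w_B$ with $B\neq V$.

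Upper bounds on arity and depth, and lower bounds on the gap, pass to principal submatrices. A tree with balance factor $\eta$ in the sense of [1] has arity at most $1/\eta$ and depth $O(\eta^{-1}\log n)$.

Let $\mathcal M(r,k)$ be the set of sums of at most $r$ $k$-ary ultrametric matrices with positive entries. The unknown matrix is $M=\sum_tU_t\in\mathcal M(r,k)$. Bounds on depth and gap always refer to the summands. An algorithm knows $r$ and $k$, but not the trees or weights, and it queries entries of $M$ adaptively. The oracle answers from a fixed symmetric matrix $\widetilde M$ with $|\widetilde M-M|\le\varepsilon$ entrywise, where $\varepsilon$ is known. Outside Section III we take $\varepsilon=0$.

### A. Chains in Ultrametric Matrices

A sequence $z_1,\dots,z_m$ of distinct indices is a *chain* for $U$, with *profile* $f$, if $f$ is strictly monotone and
$$U(z_i,z_j)=\min\{f(i),f(j)\}\qquad(i\ne j).$$
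An index $w$ outside the chain is *above* it if $U(w,z_i)$ is a constant smaller than $\min f$. It is *below* the chain if $U(w,z_i)=f(i)$ for all $i$. In either case we say that $w$ is *placed*. These properties pass to subsequences, with the restricted profile.

**Lemma 1.** *For all $r,k,m$ there is a number $R=R(r,k,m)$ with the following property. Given at most $r$ $k$-ary ultrametric matrices, a sequence of $R$ distinct indices, and at most seven further indices, some subsequence of length $m$ is a chain for every matrix, with each further index placed in every matrix.*

*Proof:* In each matrix, the three entries on a triple are either all equal or have a unique largest one, the other two being equal. Colour each triple $i<j<l$ by which of these four cases occurs in each matrix. By Ramsey's theorem [14], for $R$ large there is a monochromatic subsequence of any prescribed length. Rename it $z_1,z_2,\dots$ and fix one matrix $U$.

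The all-equal case is excluded because $U$ is $k$-ary. If $U(z_i,z_l)$ were always largest, the triples $123$ and $124$ would give $U(z_2,z_3)=U(z_1,z_2)=U(z_2,z_4)$, contradicting the triple $234$. If $U(z_j,z_l)$ is always largest, then for $i<j$ the entry $U(z_i,z_j)$ depends only on $i$ and increases strictly with $i$. The remaining case is symmetric. After dropping the first and last terms, we have a chain for every matrix.

Now fix a further index $w$ and a matrix $U$ with profile $f$. Let $i^*$ maximize $U(w,z_i)$, with value $\theta$. For $i\ne i^*$, the ultrametric inequality gives
$$U(w,z_i)\ge\min\{\theta,U(z_{i^*},z_i)\},\qquad U(z_{i^*},z_i)\ge U(w,z_i).$$
Hence $U(w,z_i)=\min\{\theta',f(i)\}$, where $\theta'=\min\{\theta,f(i^*)\}$. Delete $z_{i^*}$ and any term with $f(i)=\theta'$. Then $w$ is above the terms with $f(i)>\theta'$ and below the others. Keep the larger group. This reduces a length $N$ to at least $(N-2)/2$, and it is done at most $7r$ times. ∎

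## III. Recovery of sums over shallow trees

Both of our methods add one index at a time. Suppose an estimate $\widehat M$ is available on $S\times S$, and let $x\notin S$. A *rule* looks at this estimate and at the answers $\widetilde M(x,q)$ for $q$ in a set $Q\subseteq S$. For some $y\in S\setminus Q$ it declares that $Q$ *settles* $y$ and supplies a value for $\widehat M(x,y)$. We require that $y$ remain settled when $Q$ is enlarged within $S\setminus\{y\}$.

**Algorithm 1** RBR (Row-by-Row completion)

```
Input: Oracle, index set V, a rule
S ← ∅
for x ∈ V in uniformly random order do
  A ← S
  while A ≠ ∅ do
    s ← 1
    repeat
      Q ← uniformly random subset of A of size min{s, |A|}
      Query oracle for the entries (x, q), q ∈ Q
      I ← Q ∪ {y ∈ A \ Q : Q settles y}
      s ← 2s
    until |I| ≥ |A|/2
    Record the answer or the rule's value as M̂(x, y), y ∈ I
    A ← A \ I
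  end while
  S ← S ∪ {x}
end for
Output: M̂
```

Call $Y\subseteq S$ *free* if no $y\in Y$ is settled by $Y\setminus\{y\}$. The next lemma is the symmetrization argument of [11], with doubling added so that $\kappa$ need not be known.

**Lemma 2.** *If all free sets for $x$ and $S$ have size at most $\kappa$, where $\kappa\ge1$, then row $x$ uses at most $48\kappa(1+\log n)$ queries in expectation.*

*Proof:* A trial with $s\ge|A|$ always succeeds, so let $s<|A|$. Generate $Q$ and a uniform $y\in A\setminus Q$ by choosing a uniform $(s+1)$-subset $Y\subseteq A$ and then a uniform $y\in Y$. The elements of $Y$ not settled by the rest of $Y$ form a free set. So $y$ is unsettled with probability at most $\kappa/(s+1)$. By Markov's inequality, the trial fails with probability at most $2\kappa/s$.

Let $s_0<16\kappa$ be the first power of two that is at least $8\kappa$. One pass of the while loop has expected cost at most
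$$s_0+\sum_{j\ge0}2^js_04^{-j}\le48\kappa.$$
Each pass at least halves $A$. ∎

For shallow trees we use the following rule, with $\ell=R(r,k,3)$.

**Staircase rule.** $Q$ settles $y$ if there are distinct $z_1,\dots,z_\ell\in Q$ such that, with $z_{\ell+1}=y$:

(a) the numbers $\widetilde M(x,z_i)$, $i\le\ell$, lie in an interval of length $2\varepsilon$;

(b) for each $i\le\ell$, the numbers $\widehat M(z_i,z_j)$, $i<j\le\ell+1$, lie in an interval of length $6\varepsilon$.

The value supplied is $\widetilde M(x,z_1)$.

Without noise, the rule examines the submatrix on $x,z_1,\dots,z_\ell,y$. If every row is constant to the right of the diagonal, apart from the unknown corner, it concludes that the corner follows the pattern too.

**Theorem 1.** *Fix $r$ and $k$. Suppose $M\in\mathcal M(r,k)$ has summands of depth at most $h$ and gap at least $\gamma>12\varepsilon$. Then Algorithm 1 with the staircase rule runs in polynomial time and always returns $\widehat M$ with $|\widehat M-M|\le3\varepsilon$ entrywise. Its expected number of queries is at most*
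$$48\,(2h^r)^{\ell+1}\,n(1+\log n).$$
*In particular, for $\varepsilon=0$ recovery is exact with no condition on the gap.*

*Proof:* Assume inductively that the error on $S\times S$ is at most $3\varepsilon$, and suppose $Q$ settles $y$. In each list in (a) or (b), the corresponding true entries differ by at most $12\varepsilon<\gamma$. By Lemma 1, some subsequence $u_1,u_2,u_3$ of $z_1,\dots,z_\ell$ is a chain for every $U_t$, with profile $f_t$ and with $x$ and $y$ placed.

We expand three differences as sums over $t$. Each difference is smaller than $\gamma$. Each term compares two entries in one row of $U_t$, so a positive term is at least $\gamma$.

- In $M(u_1,u_2)-M(u_1,u_3)$, term $t$ is zero if $f_t$ increases and positive if it decreases. So every $f_t$ increases.
- In $M(x,u_2)-M(x,u_1)$, term $t$ is then zero if $x$ is above the chain and positive if it is below. So $x$ is above in every $U_t$.
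- In $M(u_1,u_2)-M(u_1,y)$, term $t$ is zero if $y$ is below the chain and positive if it is above. So $y$ is below in every $U_t$.

Thus $U_t(x,u_1)<U_t(y,u_1)$ for all $t$, and (1) gives $M(x,y)=M(x,u_1)$ exactly. By (a), the supplied value is within $3\varepsilon$ of this number. The induction continues, so errors do not accumulate.

It remains to bound free sets. A row of $M$ takes at most $d=h^r$ values. Suppose $|Y|\ge(2d)^{\ell+1}$, and let $Y_1$ be a largest subset of $Y$ on which $M(x,\cdot)$ is constant. For $i=1,\dots,\ell$, pick $z_i\in Y_i$, and let $Y_{i+1}$ be a largest subset of $Y_i\setminus\{z_i\}$ on which $M(z_i,\cdot)$ is constant. By induction $|Y_i|\ge(2d)^{\ell+1-i}$, so we can pick $y\in Y_{\ell+1}$. These indices satisfy (a) and (b), so $Y$ is not free. Lemma 2 gives the query bound. The rule is checked in polynomial time by listing $\ell$-tuples. ∎

**Corollary 1.** *Suppose $r$ and the balance factor of the trees are constant, the gap is at least $\gamma$, and each query carries fresh $\mathcal N(0,\sigma^2)$ noise. Let $0<\varepsilon<\gamma/12$. Conditionally on an event of probability at least $1-n^{-1}$, all entries are recovered to within $3\varepsilon$ using $(1+\sigma^2/\varepsilon^2)\,n\,\mathrm{polylog}\,n$ queries in expectation.*

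*Proof:* Let each entry of $\widetilde M$ be an average of $\lceil6\sigma^2\varepsilon^{-2}\ln n\rceil$ answers, which we may regard as drawn in advance. An average has error above $\varepsilon$ with probability at most $2n^{-3}$. Take a union bound over pairs and apply Theorem 1 with $h=O(\log n)$. ∎

## IV. Recovery of sums over two trees

Now let $M=U_1+U_2$, with no restriction on depth. (A single summand can be split into halves.) Adjoin an index $o$ with $U_1(o,\cdot)=U_2(o,\cdot)=0$. Both matrices remain $k$-ary and ultrametric, and row $o$ is known without queries. In this section $\ell=R(2,k,4)$ and $m=2\ell+5$.

**Forcing rule.** $Q$ settles $y$ if there is a set $W\subseteq S\cup\{o,x\}$, with $x,y\in W$ and $|W|\le m+2$, that has the following property. All sums of two $k$-ary ultrametric matrices on $W$ that agree with $M$ inside $W\setminus\{x\}$, and at $(x,q)$ for $q\in Q\cap W$, have the same $(x,y)$ entry. That entry is the value supplied.

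The restriction of $M$ to $W$ is one of these sums, so the rule never errs. For a given $W$, it is checked by listing the pairs of trees on $W$ and solving a linear system with sign constraints for the weights. These problems have constant size, and there are polynomially many sets $W$.

**Theorem 2.** *Fix $k$. For every $M\in\mathcal M(2,k)$, Algorithm 1 with the forcing rule returns $M$ exactly, runs in polynomial time, and uses $O(n\log n)$ queries in expectation.*

For an individual row, free sets can be large. We will show that their maximum size is bounded on average over rows.

It is convenient to orient chains. If the profile increases, call the indices above the chain *left* and those below it *right*. If it decreases, exchange these names. In both cases, earlier terms of a chain are left of any later subsequence, and later terms are right of any earlier one.

If $a,a'$ are left and $b,b'$ are right of a chain for $U$, all four being distinct, then
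$$U(a,a')+U(b,b')>U(a,b)+U(a',b')=U(a,b')+U(a',b).\tag{2}$$
By symmetry we may suppose that $a,a'$ are above, with constants $\theta,\theta'$. By (1), the last two sums equal $\theta+\theta'$. Also $U(a,a')\ge\min\{\theta,\theta'\}$ and $U(b,b')\ge f(1)>\max\{\theta,\theta'\}$. This proves (2).

Now take a chain for both $U_1$ and $U_2$. The *type* of an index $w$ placed in both is
$$\tau(w)=\{t: w\text{ is right of the chain in }U_t\}.$$
Let $F_t=\pm f_t$, with the sign that makes it increasing. If $\tau(a)=\emptyset$, the definitions give
$$M(w,z_i)-M(a,z_i)=\sum_{t\in\tau(w)}F_t(i)+\text{const}.\tag{3}$$

**Lemma 3.** *Let $z_1,\dots,z_m\in S$ be a chain for $U_1$ and $U_2$, with $x$ placed in both. Suppose that either*

*(i) $|\tau(x)|\ne1$, or*

*(ii) $|\tau(x)|=1$, and some $x'\in S\cup\{o\}$ is placed in both with $|\tau(x')|=1$.*

*Then some term of the chain is settled by the others.*

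*Proof:* Write the chain in order as $a,P,C,P',b$, where $|P|=|P'|=\ell$ and $|C|=3$. Let $W$ consist of the chain, $x$ and $x'$. In case (i), omit $x'$ throughout. Let $M'=U_1'+U_2'$ be any sum of two $k$-ary ultrametric matrices on $W$ that agrees with $M$ inside $W\setminus\{x\}$, and at $(x,z)$ for all terms $z\notin C$.

*Step 1: sizes of types do not depend on the decomposition.* By Lemma 1, a subsequence $p_1,\dots,p_4$ of $P$ is a chain for $U_1'$ and $U_2'$, with $a,b,x,x'$ and the elements of $C$ placed. Relative to the chain $(p_2,p_3)$, in either decomposition, $p_1$ has type $\emptyset$ and $p_4$ has type $\{1,2\}$.

Put $\Delta(w)=M(w,p_3)-M(w,p_2)$, which is unchanged if $M$ is replaced by $M'$. By (3), $\Delta(w)-\Delta(p_1)$ is a sum of positive increments, one for each element of the type of $w$. Hence that type has size $0$ if $\Delta(w)=\Delta(p_1)$, size $2$ if $\Delta(w)=\Delta(p_4)$, and size $1$ otherwise. Its size is therefore the same in both decompositions.

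Consequently, in both $U_1'$ and $U_2'$, the index $a$ is left of $(p_2,p_3)$, while $C$ and $b$ are right of it. Each of $x,x'$ is left of it in exactly $2-|\tau(x)|$ of these matrices. In the same way we find a second chain, inside $P'$, with $a$ and $C$ on its left and $b$ on its right in both matrices. Each of $x,x'$ is right of the second chain in exactly $|\tau(x)|$ of them.

*Step 2: in each summand, $x$ and $x'$ behave like $a$ or $b$.* Let $w\in\{x,x'\}$ and $y\in C$. If $w$ is left of the first chain in $U_t'$, then (2) gives
$$U_t'(w,a)+U_t'(y,b)>U_t'(w,b)+U_t'(a,y).$$
If $w$ is right of the second chain in $U'_t$, then (2) gives the reverse inequality. So these events exclude each other. By the counts in Step 1, exactly one of them occurs for each $t$. The equality in (2) shows that $U_t'(w,\cdot)-U_t'(a,\cdot)$ is constant on $C$ in the first event, and that $U_t'(w,\cdot)-U_t'(b,\cdot)$ is constant on $C$ in the second.

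*Step 3: at most two candidates remain.* Let $[w]$ and $[w]_t$ denote row $w$ of $M'$ and of $U'_t$, restricted to $C$ and taken modulo constant vectors. The classes $[a]$, $[b]$ and $[x']$ do not depend on $M'$. By Step 2, $[x]=[a]$ if $|\tau(x)|=0$, and $[x]=[b]$ if $|\tau(x)|=2$. In case (ii), each of $[x]$ and $[x']$ equals $[a]_1+[b]_2$ or $[b]_1+[a]_2$. Hence
$$[x]\in\{\,[x'],\ [a]+[b]-[x']\,\}.$$

In every case, $[x]$ lies in a list of at most two classes that does not depend on $M'$. If there are two, choose $y',y''\in C$ at which their difference takes different values. Otherwise choose any two elements of $C$. The entries at $(x,y')$ and $(x,y'')$ then determine both the class and the additive constant. So the third element of $C$ is settled by the rest of the chain. ∎

Lemma 3 can fail only for lack of a helper $x'$. We charge each failure to a block. Restrict both matrices to $S\cup\{x\}$, and write $\bar t=3-t$. Say that $x$ *owns* a block $B$ of $U_t$ if $x\in B$, $|B|\ge3$, and
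$$U_{\bar t}(u,v)>U_{\bar t}(u,x)\quad\text{for all distinct }u,v\in B\setminus\{x\}.$$
In words, the other tree splits $x$ off from the rest of $B$. A block of $U_t$ has at most one owner, since two owners $x,x'$ and a third element $u$ would satisfy $U_{\bar t}(u,x')>U_{\bar t}(u,x)>U_{\bar t}(u,x')$. Let $\omega(x)$ be the number of blocks that $x$ owns, counted over both trees.

**Lemma 4.** *Let $R=R(2,k,m+2)$. Every free set has size at most $2R^2(\omega(x)+1)$.*

*Proof:* Let $Y$ be free, and take any $R$ of its elements. By Lemma 1 they contain a common chain $z_1,\dots,z_{m+2}$ with $x$ placed. The index $o$ is above this chain in both matrices. Lemma 3, applied to the first $m$ terms, shows that $|\tau(x)|=1$ and $|\tau(o)|\ne1$.

The second fact means that $f_1$ and $f_2$ are monotone in the same direction. Reversing the chain if necessary, assume that both increase. The first fact then means that $x$ is below the chain in some $U_t$ and above it in $U_{\bar t}$, with a constant $\theta<f_{\bar t}(1)$. Consider the block
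$$B=\{x\}\cup\{v\in S:U_t(x,v)\ge f_t(m+1)\}.$$
It contains $z_{m+1}$ and $z_{m+2}$, but no earlier term. By (1), every element of $B$ is below $z_1,\dots,z_m$ in $U_t$.

Suppose some $v\in B\setminus\{x,z_{m+2}\}$ had $U_{\bar t}(v,z_{m+2})\le\theta$. By (1), $v$ would be above $z_1,\dots,z_m$ in $U_{\bar t}$. It would then be a helper in Lemma 3(ii), contradicting freeness. So $U_{\bar t}(v,z_{m+2})>\theta$ for all such $v$. It follows that $U_{\bar t}(u,v)>\theta=U_{\bar t}(u,x)$ for distinct $u,v\in B\setminus\{x\}$. Thus $x$ owns $B$.

Label each $y\in Y$ by $(\alpha_1(y),\alpha_2(y))$, where $\alpha_j(y)$ counts the blocks of $U_j$ that are owned by $x$ and contain $y$. This is a nondecreasing function of $U_j(x,y)$ with values in $\{0,\dots,\omega(x)\}$. In the chain above, $\alpha_{\bar t}(z_1)=\alpha_{\bar t}(z_{m+2})$, while $\alpha_t(z_1)<\alpha_t(z_{m+2})$ because of $B$. Therefore *any $R$ elements of $Y$ include two whose labels agree in exactly one coordinate.*

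In particular, each label occurs fewer than $R$ times. Also, a maximal family of occurring labels that differ pairwise in both coordinates has fewer than $R$ members. Every occurring label shares a coordinate with a member of this family, so at most $2R(\omega(x)+1)$ labels occur. ∎

*Proof of Theorem 2:* Correctness and running time were noted above. For the query count we use backwards analysis [15]. Condition on the set $S\cup\{x\}$ at a given step. Then $x$ is uniform in this set. The two restricted trees have fewer than $2|S\cup\{x\}|$ blocks in total, each with at most one owner, so $\mathbb E\,\omega(x)\le2$. By Lemmas 2 and 4, the expected total number of queries is at most $288R^2n(1+\log n)$. ∎

*Remark:* Theorem 2 also covers sums $d_1+d_2$ of leaf metrics of bounded-degree trees with positive edge lengths. Query all distances from one leaf $v$, and use the standard transformation $U_t(a,b)=\frac12(d_t(v,a)+d_t(v,b)-d_t(a,b))$. The order $n\log n$ cannot be improved, since it is already necessary for one tree [4].

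## V. Limits of selective sampling

With three summands, a matrix can have so many decompositions that any one of $\Omega(n^2)$ entries can be raised while all others stay fixed. Both lower bounds use the following lemma. Say that an algorithm *$\delta$-completes* a class if, on every matrix in the class, with probability at least $1/2$ it estimates all entries with error less than $\delta/2$.

**Lemma 5.** *Let $T,T'$ be binary trees on $V$, and let $\mathcal L$ be the linear span of the matrices $J_B$ over their blocks. Let $E$ be a set of pairs. Suppose that for each $e\in E$ there is a sum $A_e$ of at most $r-2$ binary ultrametric matrices such that all weights are at least $1$, one of the trees has $e$ as a block, and either $A_e$ or $A_e-J_e$ lies in $\mathcal L$. Suppose all these trees, including $T$ and $T'$, have depth at most $h$.*

*Then, for every $\delta\ge1$, any algorithm that $\delta$-completes the matrices in $\mathcal M(r,2)$ of depth at most $h$ and gap at least $1$ needs at least $|E|/2-1$ queries.*

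*Proof:* Write $A_e=L_e+\lambda_eJ_e$ with $L_e\in\mathcal L$ and $\lambda_e\in\{0,1\}$. Let $M_0$ be the sum of the matrices on $T$ and $T'$ in which every block has weight $K$. For $K$ large, every $M_0-L_e$ is a sum of matrices on $T$ and $T'$ with all weights at least $1$. Then
$$M_0+\delta J_e=\big(A_e+(\delta-\lambda_e)J_e\big)+(M_0-L_e)$$
belongs to the class, since the first bracket differs from $A_e$ only by extra weight on the block $e$.

Fix the random choices of an algorithm that makes at most $N$ queries, and answer it according to $M_0$. Unless it queries $e$, it behaves identically on $M_0+\delta J_e$. Its output has error less than $\delta/2$ for at most one of these matrices. For uniform $e\in E$, its success probability is therefore at most $(N+1)/|E|$. ∎

**Theorem 3.** *Let $n\ge4$ and $\delta\ge1$. Any algorithm that $\delta$-completes the matrices in $\mathcal M(3,2)$ with gap at least $1$ needs at least $\frac12\lfloor n^2/4\rfloor-1$ queries.*

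*Proof:* Split $V$ into ordered sets $X=\{x_1,x_2,\dots\}$ and $Y=\{y_1,y_2,\dots\}$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Write $X_{\ge i}=\{x_a:a\ge i\}$, and similarly for other ranges. In the lists below, discard repeated sets and sets with fewer than two elements.

Let $T$ have the blocks $X_{\ge i}\cup Y$ and $Y_{\ge j}$, for all $i,j$. Let $T'$ have the blocks $V$, $X_{\ge i}$ and $Y_{\le j}$, for all $i,j$. Both trees are binary. For $e=\{x_i,y_j\}$, let $A_e$ give weight $1$ to each of
$$X_{\ge a}\cup Y\ (a\le i),\qquad X_{\ge a}\ (a>i),\qquad Y_{\le b}\ (b<j),\qquad Y_{\ge b}\ (b>j),$$
$$Y\cup\{x_i\},\qquad Y\setminus\{y_j\},\qquad \{x_i,y_j\}.$$
These are the blocks of a binary tree. It splits off $x_1,\dots,x_{i-1}$ one at a time, and then separates $X_{>i}$ from $Y\cup\{x_i\}$. It divides the latter set into $e$ and $Y\setminus\{y_j\}$, and divides $Y\setminus\{y_j\}$ into $Y_{<j}$ and $Y_{>j}$. The sets $X_{>i}$, $Y_{<j}$ and $Y_{>j}$ lose one element at a time.

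The sets in the first line are blocks of $T$ or $T'$. For the next two sets we have
$$J_{Y\cup\{x_i\}}=J_Y+(J_{X_{\ge i}\cup Y}-J_{X_{>i}\cup Y})-(J_{X_{\ge i}}-J_{X_{>i}}),$$
$$J_{Y\setminus\{y_j\}}=J_Y-(J_{Y_{\ge j}}-J_{Y_{>j}})-(J_{Y_{\le j}}-J_{Y_{<j}}).$$
Both right sides lie in $\mathcal L$, so $A_e-J_e\in\mathcal L$. Apply Lemma 5 with $h=n$ to the $\lfloor n^2/4\rfloor$ pairs between $X$ and $Y$. ∎

These trees have linear depth. With more summands the construction can be nested, which shows that the exponent in Theorem 1 cannot be independent of $r$.

**Theorem 4.** *Let $c\ge1$, $H\ge2$ and $n\ge2H^c$ be integers, and let $\delta\ge1$. Any algorithm that $\delta$-completes the matrices in $\mathcal M(8c+1,2)$ with gap at least $1$ and depth at most $cH+\lceil\log n\rceil+2$ needs at least $nH^c/8-1$ queries. In particular, for fixed $c$, depth $O(\log n)$ can require $\Omega(n\log^cn)$ queries.*

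*Proof:* Form $\lfloor n/(2H^c)\rfloor$ groups, each consisting of two copies $X,Y$ of the set of words $\{1,\dots,H\}^c$. In both $T$ and $T'$, join the groups and any leftover indices by a binary tree of depth at most $\lceil\log n\rceil$, and split each group into its two copies. Inside a copy, a block of $T$ consists of the words with a given prefix whose next letter is at least a given value. For $T'$, replace "at least" by "at most". The subtree on each copy is binary and has depth at most $c(H-1)$.

Let $E$ consist of the pairs $e=\{x,y\}$ with $x\in X$ and $y\in Y$ in a common group $G$. Then $|E|\ge nH^c/4$. Fix such a pair. Classify the words in $X\setminus\{x\}$ by the first position at which they differ from $x$, and by whether they are larger or smaller there. Do the same in $Y$. Together with $\{x\}$ and $\{y\}$, this partitions $G$ into at most $4c+2$ parts. Each part is a singleton or a block of $T$ or $T'$.

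Let $g=2^a$ be the smallest power of two that is at least $4c+2$. Then $g\le8c$ and $a\le c+2$. Index the parts as $P_u$ by the elements $u$ of the field $\mathbb F_g$, allowing empty parts, with $P_0=\{x\}$ and $P_1=\{y\}$. Fix additive subgroups
$$\{0,1\}=\Gamma_1\subset\dots\subset\Gamma_a=\mathbb F_g,\qquad|\Gamma_i|=2^i.$$

For each nonzero $\lambda\in\mathbb F_g$, define a binary tree $T_\lambda$. It agrees with $T$ outside the subtree on $G$, and with $T$ or $T'$ inside each part. Give these inherited blocks weight $1$; their matrices $J_B$ lie in $\mathcal L$. The parts are joined by the sets $\bigcup_{u\in D}P_u$, where $D$ is a coset of $\lambda\Gamma_i$ and $1\le i\le a$. Each coset contributes weight $1$, and weights are added when sets coincide. The depth of $T_\lambda$ is at most $\lceil\log n\rceil+a+c(H-1)$, which is within the stated bound. The pair $e$ is a block of $T_1$.

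Let $A_e$ be the sum of these $g-1$ matrices. Distinct $u,v$ share a coset of $\lambda\Gamma_i$ exactly when $(u-v)/\lambda\in\Gamma_i$, which holds for $2^i-1$ values of $\lambda$. The cosets at level $i$ therefore contribute in total
$$(2^i-1)J_G+(g-2^i)\sum_uJ_{P_u}\in\mathcal L.$$
Hence $A_e\in\mathcal L$, and Lemma 5 applies. ∎

## VI. Discussion

Selective sampling completes a sum of two ultrametric matrices at the same order of cost as a single one. For three or more, it saves only a constant factor in the worst case, while a polylogarithmic bound on the depth restores near-linear cost. Several questions remain.

First, the best exponent of the depth is at least linear in $r$ and at most $r(R(r,k,3)+1)$. Determining the shortest staircase for which the rule of Section III is valid could narrow this range.

Second, the trees in Theorem 4 can have logarithmic depth, but they do not have a constant balance factor. We do not know whether $O(n\log n)$ entries suffice for any fixed number of trees that are balanced at every node.

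Finally, Theorem 2 needs exact answers, because the forcing rule combines earlier estimates and could amplify their errors. Theorem 1 avoids this problem. However, if each entry can be observed only once, with Gaussian noise, it requires $\gamma/\sigma$ of order $\sqrt{\log n}$. For one tree, a constant ratio suffices down to polylogarithmic block sizes [1], and we leave open whether the same is true for sums.

## References

[1] A. Singh, A. Krishnamurthy, S. Balakrishnan, and M. Xu, "Completion of high-rank ultrametric matrices using selective entries," in *International Conference on Signal Processing and Communications (SPCOM)*, 2012.

[2] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Foundations of Computational Mathematics*, vol. 9, pp. 717–772, 2009.

[3] J. Hein, "An optimal algorithm to reconstruct trees from additive distance data," *Bulletin of Mathematical Biology*, vol. 51, 1989.

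[4] P. Bastide and C. Groenland, "Tight distance query reconstruction for trees and graphs without long induced cycles," arXiv:2306.05979.

[5] B. Eriksson, G. Dasarathy, A. Singh, and R. Nowak, "Active clustering: Robust and efficient hierarchical clustering using adaptively selected similarities," in *AISTATS*, 2011.

[6] E. Emamjomeh-Zadeh and D. Kempe, "Adaptive hierarchical clustering using ordinal queries," in *SODA*, 2018.

[7] L. Devroye, G. Lugosi, and P. Zwiernik, "Learning latent tree models with small query complexity," arXiv:2408.15624.

[8] J. D. Carroll, "Spatial, non-spatial and hybrid models for scaling," *Psychometrika*, vol. 41, 1976.

[9] H.-J. Bandelt and A. W. M. Dress, "A canonical decomposition theory for metrics on a finite set," *Advances in Mathematics*, vol. 92, 1992.

[10] F. A. Matsen, E. Mossel, and M. Steel, "Mixed-up trees: the structure of phylogenetic mixtures," *Bulletin of Mathematical Biology*, vol. 70, 2008.

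[11] D. M. Kane, S. Lovett, S. Moran, and J. Zhang, "Active classification with comparison queries," in *FOCS*, 2017.

[12] S. Hanneke and L. Yang, "Minimax analysis of active learning," *Journal of Machine Learning Research*, vol. 16, 2015.

[13] B. Currie, É. Czabarka, M. Fischer, H. Simmons, L. Székely, and K. Wicke, "On agreement subtrees in multiple phylogenetic trees," arXiv:2607.12778.

[14] F. P. Ramsey, "On a problem of formal logic," *Proceedings of the London Mathematical Society*, vol. 30, 1930.

[15] R. Seidel, "Backwards analysis of randomized geometric algorithms," in *New Trends in Discrete and Computational Geometry*. Springer, 1993.
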